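\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Low Rank Gradients and a Short Way to Find Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, elementary proof of the gradient approximation theorem of Sonthalia, Murray and Mont\'ufar, which describes the gradient of a two-layer network on spiked Gaussian data as a rank-two matrix plus an error. Up to scale, the centered matrix of activation derivatives is a conditional expectation of a matrix with independent Gaussian entries. Jensen's inequality then removes the nonlinearity and the correlations between neurons in one step. We use no concentration of measure, covering argument or covariance estimate, and we import no theorem on random matrices. Five of the theorem's six estimates are obtained as stated, under weaker hypotheses. The sixth is false as printed, because a normalization of the residue is missing. We give a counterexample and prove the corrected estimate in a sharp form.
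\end{abstract}

\section{Introduction}

One step of gradient descent can already teach a two-layer network useful features, and analyses of this effect start from the fact that the gradient is nearly of low rank. Ba et al.\ \cite{ba} proved a rank-one approximation for isotropic data. Sonthalia, Murray and Mont\'ufar \cite[Theorem 3.1]{smm} proved a rank-two approximation for data with an ill-conditioned bulk and a growing spike. The difficult part of their theorem is a bound on the operator norm of the centered derivative matrix
\[
A=\sigma'(XW^T)-\E_X\,\sigma'(XW^T).
\]
Its entries are nonlinear in the data and can be strongly correlated along each row.

We ask two questions: \emph{1) how little probability does this theorem need?} and \emph{2) in what form do its estimates hold?} It turns out that rotation invariance of the Gaussian law, together with the inequalities of Jensen and Markov, is enough. Our contributions are the following.
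\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{One Comparison for the Nonlinear Term:} We compare $A$ directly with a standard Gaussian matrix (Proposition~\ref{prop:feature}). Every proof has to control such a matrix anyway, because the bulk of the data is built from one.
\item \textbf{A Proof from First Principles:} Two short lemmas, both proved here, give the whole theorem (Theorem~\ref{thm:main}). The hypotheses $\sigma\in\mathcal C^2$ and $\nu<1/2$ of \cite{smm} are not used. The companion result for large spikes takes one more line (Theorem~\ref{thm:large}).
\item \textbf{A Necessary Correction:} The lower bound on the data spike printed in \cite{smm} lacks a factor $\|r\|_2^{-1}$. We show that it fails without this factor (Proposition~\ref{prop:example}).
\end{itemize}

\subsection{Related work}

\textbf{Low rank gradients:} The idea of splitting $\sigma'$ into its mean and a centered part is from \cite{ba}, and the four-term decomposition below is from \cite{smm}. Young, Mont\'ufar and Sonthalia \cite{yms} use it to study the features after one step, assuming as we do that $\sigma'$ is bounded and Lipschitz. The proof in \cite{smm} is spread over eleven lemmas. It bounds $A$ through sub-Gaussian tails, the Gaussian Poincar\'e inequality and a sample covariance theorem from \cite{vershynin}.

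\textbf{Norms of nonlinear random matrices:} The shortest standard alternative applies Gaussian concentration in each fixed direction and takes a union bound over a net; see \cite{lc} and \cite[Appendix B.1]{mdh}. One must then add the bounds on the extreme singular values of a Gaussian matrix, which usually come from Gordon's comparison theorem and concentration again \cite{ds}. A classical proof of Gaussian concentration is the rotation argument of Maurey and Pisier \cite{pisier}, which Fan and Montanari \cite{fm} also used as a step in bounding kernel matrices. \emph{We apply the rotation once, to the whole matrix, so the scalar tail bound, the net and the union bound are never needed.} Table~\ref{tab:routes} compares the routes.

\textbf{Origin of the two lemmas:} Neither lemma is claimed as new. Lemma~\ref{lem:compare} is the Maurey--Pisier argument followed by the familiar step of completing a covariance to the identity. Song \cite[Lemma 2.4]{song} proves a stronger statement with It\^o's formula, and comparisons for all sub-Gaussian vectors appear in \cite{vh,st}. Lemma~\ref{lem:gauss} uses Silverstein's bidiagonal model \cite{silverstein}. Our contribution is the reduction of the gradient theorem to these two elementary facts, and the correction of its statement.

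\begin{table}[ht]
\centering\small
\caption{The probabilistic tools behind each route.}
\label{tab:routes}
\begin{tabular}{@{}lp{5.6cm}p{4.7cm}@{}}
\toprule
\textbf{Route} & \textbf{Bound on $A$} & \textbf{Bounds on the data bulk}\\
\midrule
Original \cite{smm} & Sub-Gaussian tails, Poincar\'e inequality, sample covariance theorem & Marchenko--Pastur law\\
Via \cite{lc,mdh} & Concentration, net, union bound & Gordon's theorem, concentration\\
Via \cite{song} & It\^o calculus & Gordon's theorem, concentration\\
This paper & One rotation, Jensen & Rotations, a fourth moment\\
\bottomrule
\end{tabular}
\end{table}

\section{Setup and Assumptions}

We work in the model of \cite{smm}, with $n$ samples, input dimension $d$ and width $m$. The symbol $\|\cdot\|_2$ denotes the Euclidean or operator norm, $\circ$ the entrywise product, and $D_v$ the diagonal matrix with diagonal $v$. A vector or matrix is \emph{standard Gaussian} if its entries are i.i.d.\ $N(0,1)$. We write $f\lesssim g$ if $f\le Cg$ with probability $1-o(1)$ for a constant $C$ independent of $d$, and $f\asymp g$ if also $g\lesssim f$. Inequalities between ratios are read with denominators cleared.

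\begin{assumption}[Proportional scaling]\label{a:scale}
As $d\to\infty$, $n/d\to\psi_1\in(0,1)$ and $m/d\to\psi_2\in(0,\infty)$.
\end{assumption}

\textbf{Data:} The inputs $x_i$ are the rows of $X\in\R^{n\times d}$, and they carry real labels $y_i$.

\begin{assumption}[Input distribution]\label{a:data}
Fix $\alpha,\nu\ge0$. The $x_i$ are i.i.d.\ $N(0,\Sigma)$ with $\Sigma=\hat\Sigma+\zeta^2qq^T$. Here $\zeta=n^\nu$, $q$ is a unit vector, and $\hat\Sigma$ has eigenvalues $k^{-\alpha}$, $1\le k\le d$.
\end{assumption}

Accordingly $X=X_B+\zeta zq^T$ and $X_B=Z\hat\Sigma^{1/2}$, where $Z\in\R^{n\times d}$ and $z\in\R^n$ are independent and standard Gaussian.

\textbf{Network:} The predictor is $f(x)=\gamma_m a^T\sigma(Wx)$, where $W\in\R^{m\times d}$ has rows $w_j^T$.

\begin{assumption}[Network parameters]\label{a:net}
The $a_j$ are independent uniform signs, each $w_j$ is a unit vector, and $\gamma_m$ is of order $m^{-1/2}$ or $m^{-1}$.
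\end{assumption}

\begin{assumption}[Activation function]\label{a:act}
Both $\sigma$ and $\sigma'$ are $L$-Lipschitz. The means $\mu_j=\E_{x\sim N(0,\Sigma)}\,\sigma'(w_j^Tx)$ are bounded away from zero, uniformly in $j$ and $d$.
\end{assumption}

Thus $A=\sigma'(XW^T)-\mathbf 1\mu^T$. This matrix is written $\sigma'_\perp(XW^T)$ in \cite{smm}.

\textbf{Gradient:} For a loss $\ell$, the \emph{residue} $r\in\R^n$ has entries $r_i=\partial\ell(f(x_i),y_i)/\partial f(x_i)$. By the chain rule, the gradient of $\frac1n\sum_i\ell(f(x_i),y_i)$ with respect to $W^T$ is
\[
G=\frac{\gamma_m}{n}\,X^TD_r\,\sigma'(XW^T)\,D_a .
\]

\begin{assumption}[Residue concentration]\label{a:res}
$\|r\|_\infty\lesssim n^{-1/2}(\log n)\,\|r\|_2$.
\end{assumption}

\begin{assumption}[Residue alignment]\label{a:align}
For a fixed exponent $\beta$, $|z^Tr|\asymp d^{-\beta/2}\sqrt n\,\|r\|_2$.
\end{assumption}

The residue may depend on the data and the weights in any way.

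\section{Gaussian Comparison Gives a Low-Rank Gradient}

The residue spike, the interpolant and the data spike of \cite{smm} are, respectively,
\[
S_1=\frac{\gamma_m}{n}X_B^Tr\,(a\circ\mu)^T,\qquad
S_{12}=\frac{\gamma_m\zeta}{n}(z^Tr)\,q\,(a\circ\mu)^T,\qquad
S_2=\frac{\gamma_m\zeta}{n}\,q\,(z\circ r)^TAD_a .
\]
Their sum has rank at most two. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Weights Independent of the Data: Any Spike Size}

\begin{theorem}[Gradient approximation]\label{thm:main}
Let Assumptions~\ref{a:scale}--\ref{a:align} hold with $W$ independent of $X$, and put $E=G-S_1-S_{12}-S_2$. For all $\nu,\alpha\ge0$,
\begin{gather}
\frac{\|G-S_1-S_{12}\|_2}{\sqrt m\,\gamma_m\|r\|_\infty}\lesssim\|W\|_2\,n^{2\nu-\frac12},
\qquad
\frac{\|E\|_2}{\sqrt m\,\gamma_m\|r\|_\infty}\lesssim\|W\|_2\,n^{\nu-\frac12},
\label{eq:t1}\\
\frac{\|S_1\|_2}{\|E\|_2}\gtrsim\frac{n^{\frac12-\nu-\frac\alpha2}}{\|W\|_2\log n},
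\qquad
\frac{\|S_{12}\|_2}{\|E\|_2}\gtrsim\frac{n^{\frac12-\frac\beta2}}{\|W\|_2\log n},
\label{eq:t2}\\
n^{\nu-\frac\beta2}\lesssim\frac{\|S_{12}\|_2}{\|S_1\|_2}\lesssim n^{\nu-\frac\beta2+\frac\alpha2},
\label{eq:t3}\\
\frac{\|S_2\|_2}{\|E\|_2}\gtrsim n^{\nu-\frac12}\,\frac{\|(z\circ r)^TA\|_2}{\|r\|_\infty\|A\|_2}
\gtrsim\frac{n^\nu}{\log n}\,\frac{\|(z\circ r)^TA\|_2}{\|r\|_2\,\|A\|_2}.
\label{eq:t4}
\end{gather}
\end{theorem}

The five estimates in \eqref{eq:t1}--\eqref{eq:t3} are exactly those of \cite[Theorem 3.1]{smm}. We discuss \eqref{eq:t4} in Section~\ref{sec:fix}. Independence of $W$ and $X$, and the Lipschitz property of $\sigma'$, enter only through the next bound.

\begin{proposition}[Centered derivative matrix]\label{prop:feature}
Let Assumptions~\ref{a:data}--\ref{a:act} hold with $W$ independent of $X$. With probability $1-O(1/n)$,
\[
\|A\|_2\le\frac\pi2\,L\,\|W\Sigma^{1/2}\|_2\,(2\sqrt n+\sqrt m).
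\]
\end{proposition}

\subsection{Weights Dependent on the Data: Large Spikes}

Without independence, the trivial bound $|\sigma'|\le L$ takes the place of Proposition~\ref{prop:feature}. This gives \cite[Theorem 3.2]{smm}, stated there for $\nu\ge1/2$, with its last estimate corrected.

\begin{theorem}[Large-spike approximation]\label{thm:large}
Let Assumptions~\ref{a:scale}--\ref{a:align} hold, and put $E_L=G-S_{12}-S_2$. For all $\nu,\alpha\ge0$,
\[
\frac{\|E_L\|_2}{\sqrt m\,\gamma_m\|r\|_\infty}\lesssim1,\qquad
\frac{\|S_{12}\|_2}{\|E_L\|_2}\gtrsim\frac{n^{\nu-\frac\beta2}}{\log n},\qquad
\frac{\|S_2\|_2}{\|E_L\|_2}\gtrsim\frac{n^\nu}{\log n}\,\frac{\|(z\circ r)^TA\|_2}{\|r\|_2\,\|\sigma'(XW^T)\|_2}.
\]
\end{theorem}

\subsection{The Data Spike Estimate: Why the Normalization Is Needed}
\label{sec:fix}

Put $R=\|(z\circ r)^TA\|_2/\|A\|_2$. The lower bound printed in \cite{smm}, for both $\|S_2\|_2/\|E\|_2$ and $\|S_2\|_2/\|E_L\|_2$, is $n^\nu R/\log n$. Rescaling the loss rescales $R$ but changes neither ratio, which points to a missing factor. Indeed, the computation in the appendix of \cite{smm} leads to the first inequality of \eqref{eq:t4}, rather than to the printed one. If $\|r\|_2\lesssim1$, then \eqref{eq:t4} implies the printed bound on $\|S_2\|_2/\|E\|_2$. In general that bound is false.

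\begin{proposition}[Counterexample and sharpness]\label{prop:example}
For every $\nu\ge0$ there is a model satisfying Assumptions~\ref{a:scale}--\ref{a:align}, with smooth $\sigma$, deterministic $W$ and $r\in\{\pm1\}^n$, in which $R>0$ almost surely and
\[
\frac{\|S_2\|_2}{\|E\|_2}\asymp n^{\nu-\frac12}R,\qquad
\frac{\|S_2\|_2}{\|E_L\|_2}\lesssim n^{\nu-1}R .
\]
\end{proposition}

So both printed bounds fail, and the first inequality of \eqref{eq:t4} is attained up to a constant. The example also shows that $\|\sigma'(XW^T)\|_2$ cannot be replaced by $\|A\|_2$ in Theorem~\ref{thm:large}.

\section{Conclusion}

The rank-two structure of the gradient rests on one comparison: on every nonnegative convex test function, the centered derivative matrix is dominated in expectation by a standard Gaussian matrix scaled by $\frac\pi2L\|W\Sigma^{1/2}\|_2$. The activation, the correlations between neurons and the anisotropy of the data affect this comparison only through that number. The rest of the theorem follows by multiplying and dividing norms.

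\appendix
\section{Proofs}
\label{app:proofs}

The arguments rely only on Lemmas~\ref{lem:compare} and~\ref{lem:gauss}, which are proved from scratch in Section~\ref{app:helper}.

\subsection{Gradient Approximation Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:feature}]
Condition on $W$ and put $K=L\|W\Sigma^{1/2}\|_2>0$. By independence, $Y=X\Sigma^{-1/2}$ is still standard Gaussian. The map $F(Y)=K^{-1}\sigma'(Y\Sigma^{1/2}W^T)$ is $1$-Lipschitz for the Frobenius norms, and $A=K(F(Y)-\E F(Y))$. The function $\Phi(H)=(\|H\|_2-\sqrt n-\sqrt m)_+^4$ is convex. Let $\Gamma$ be an $n\times m$ standard Gaussian matrix. Lemma~\ref{lem:compare}, followed by Lemma~\ref{lem:gauss} for $\Gamma$ or $\Gamma^T$, gives
\[
\E\,\Phi\Big(\frac{2A}{\pi K}\Big)\le\E\,\Phi(\Gamma)\le Cn .
\]
If the claimed bound fails, then $\Phi(2A/(\pi K))>n^2$. By Markov's inequality this has probability at most $C/n$.
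\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Random inputs:} Since $\psi_1<1$, we have $\sqrt d\pm\sqrt n\asymp\sqrt n$. By Lemma~\ref{lem:gauss} and Markov's inequality, all $n$ singular values of $Z$ are $\asymp\sqrt n$. The eigenvalues of $\hat\Sigma$ lie in $[d^{-\alpha},1]$, so
\begin{equation}\label{eq:bulk}
n^{\frac{1-\alpha}2}\|v\|_2\lesssim\|X_B^Tv\|_2\lesssim\sqrt n\,\|v\|_2
\qquad\text{simultaneously for all }v\in\R^n .
\end{equation}
The law of large numbers gives $\|z\|_2\lesssim\sqrt n$, and hence $\|X\|_2\lesssim n^{\nu+1/2}$. Since $\|\Sigma\|_2\le2n^{2\nu}$, Proposition~\ref{prop:feature} gives $\|A\|_2\lesssim n^{\nu+1/2}\|W\|_2$.

\textbf{Spikes:} Assumption~\ref{a:act} gives $\|a\circ\mu\|_2\asymp\sqrt n$. Using $\|uv^T\|_2=\|u\|_2\|v\|_2$, \eqref{eq:bulk} and Assumption~\ref{a:align},
\begin{equation}\label{eq:spikes}
\begin{gathered}
\gamma_mn^{-\frac\alpha2}\|r\|_2\lesssim\|S_1\|_2\lesssim\gamma_m\|r\|_2,\qquad
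\|S_{12}\|_2\asymp\gamma_mn^{\nu-\frac\beta2}\|r\|_2,\\
\|S_2\|_2=\gamma_mn^{\nu-1}\|(z\circ r)^TA\|_2 .
\end{gathered}
\end{equation}

\textbf{Errors:} Substituting $\sigma'(XW^T)=\mathbf 1\mu^T+A$ and $X=X_B+\zeta zq^T$ into $G$ yields
\[
G-S_1-S_{12}=\frac{\gamma_m}nX^TD_rAD_a,\qquad E=\frac{\gamma_m}nX_B^TD_rAD_a .
\]
Bounding each product by the product of the norms proves \eqref{eq:t1}. For $E$, with Assumption~\ref{a:res} in the last step, this reads
\begin{equation}\label{eq:error}
\|E\|_2\lesssim\gamma_mn^{-\frac12}\|r\|_\infty\|A\|_2
\lesssim\gamma_mn^{\nu}\|W\|_2\|r\|_\infty
\lesssim\gamma_mn^{\nu-\frac12}(\log n)\|W\|_2\|r\|_2 .
\end{equation}

\textbf{Ratios:} The first line of \eqref{eq:spikes} gives \eqref{eq:t3}. Dividing that line by the last bound in \eqref{eq:error} gives \eqref{eq:t2}. Dividing the second line by the first bound in \eqref{eq:error}, and then using Assumption~\ref{a:res}, gives \eqref{eq:t4}.
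\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Neither \eqref{eq:bulk} nor \eqref{eq:spikes} used independence. We have $E_L=\frac{\gamma_m}nX_B^TD_r\sigma'(XW^T)D_a$ and $\|\sigma'(XW^T)\|_2\le L\sqrt{nm}$, so
\[
\|E_L\|_2\lesssim\gamma_mn^{-\frac12}\|r\|_\infty\|\sigma'(XW^T)\|_2\lesssim\sqrt m\,\gamma_m\|r\|_\infty .
\]
The two ratio bounds follow from \eqref{eq:spikes} and Assumption~\ref{a:res}.
\end{proof}

\subsection{Helper Results: Two Uses of Rotation Invariance}
\label{app:helper}

\begin{lemma}[Gaussian comparison, after Maurey and Pisier]\label{lem:compare}
Let $F:\R^p\to\R^s$ be $1$-Lipschitz, and let $Y\in\R^p$ and $\Gamma\in\R^s$ be standard Gaussian. For every convex $\Phi:\R^s\to[0,\infty)$,
\[
\E\,\Phi\Big(\frac2\pi\big(F(Y)-\E F(Y)\big)\Big)\le\E\,\Phi(\Gamma).
\]
\end{lemma}

\begin{proof}
Mollifications of $F$ are $1$-Lipschitz and converge uniformly to $F$, so by Fatou's lemma we may assume that $F$ is $\mathcal C^1$. Take standard Gaussians $Y'\in\R^p$ and $Y''\in\R^s$ and a uniform angle $\theta\in[0,\pi/2]$, with $Y,Y',Y'',\theta$ independent. Set
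\[
U=Y\sin\theta+Y'\cos\theta,\qquad V=\partial_\theta U=Y\cos\theta-Y'\sin\theta .
\]
The Jacobian $J$ of $F$ at $U$ has $\|J\|_2\le1$, so we may define
\[
\Gamma=JV+(I-JJ^T)^{1/2}\,Y'' .
\]
Given $\theta$, the vectors $U,V,Y''$ are independent and standard Gaussian, by rotation invariance. Given $(\theta,U)$, therefore, $\Gamma$ is centered Gaussian with covariance $JJ^T+(I-JJ^T)=I$. Thus $\Gamma$ is standard Gaussian. On the other hand $JV=\partial_\theta F(U)$. Averaging over $Y''$, then $\theta$, then $Y'$ gives
\[
\E[\Gamma\mid Y]=\frac2\pi\,\E\big[F(Y)-F(Y')\mid Y\big]=\frac2\pi\big(F(Y)-\E F(Y)\big).
\]
The claim is now Jensen's inequality.
\end{proof}

The second lemma is a weak form of a textbook bound \cite[Corollary 5.35]{vershynin}. We prove it so that no concentration or comparison theorem is used even indirectly.

\begin{lemma}[Gaussian singular values, after Silverstein]\label{lem:gauss}
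Let $\Gamma$ be a $k\times l$ standard Gaussian matrix with $k\le l$. Its $k$ singular values all lie within $\sqrt k+\Delta$ of $\sqrt l$, where the random variable $\Delta\ge0$ satisfies $\E\Delta^4\le Ck$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
Let $\chi_j$ denote the length of a standard Gaussian vector in $\R^j$. An orthogonal change of columns, depending only on the first row, turns that row into $(\chi_l,0,\dots,0)$. An orthogonal change of the other rows, depending only on their first column, turns that column into $(\chi_{k-1},0,\dots,0)^T$. By rotation invariance, the remaining $(k-1)\times(l-1)$ block is standard Gaussian. Iterating, $\Gamma$ has the same singular values as a $k\times k$ bidiagonal matrix $B$ with $B_{ii}\sim\chi_{l-i+1}$ and $B_{i+1,i}\sim\chi_{k-i}$.

Replace each $\chi_j$ in $B$ by $\sqrt j$, and call the resulting diagonal and subdiagonal parts $P$ and $Q$. For a unit vector $v$,
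\[
\|Pv\|_2^2=\sum_{i=1}^k(l-i+1)v_i^2\le l,\qquad
\|Qv\|_2^2=\sum_{i=1}^k(k-i)v_i^2\le k .
\]
These two sums differ by $l-k+1$, so
\[
\sqrt l+\sqrt k\ \ge\ \|(P+Q)v\|_2\ \ge\ \|Pv\|_2-\|Qv\|_2\ \ge\ \frac{l-k+1}{\sqrt l+\sqrt k}\ \ge\ \sqrt l-\sqrt k .
\]
We may thus take $\Delta=\|B-P-Q\|_2$, which is at most twice the largest of the $2k-1$ deviations $|\chi_j-\sqrt j|$. Since $|\chi_j-\sqrt j|\le|\chi_j^2-j|/\sqrt j$ and $\E(\chi_j^2-j)^4=12j^2+48j$, each deviation has fourth moment at most $60$. Hence $\E\Delta^4\le16\cdot60\cdot2k$.
\end{proof}

\subsection{Data Spike Counterexample}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Take $\alpha=0$, $\gamma_m=1/m$, the sigmoid $\sigma(t)=(1+e^{-t})^{-1}$, the hinge loss $\ell(f,y)=(1-yf)_+$ and labels $y_i=\operatorname{sign}(z_i)$. Let the rows of $W$ cycle through an orthonormal basis of $q^\perp$.

\textbf{Assumptions:} Each $w_j^Tx$ is $N(0,1)$, so the $\mu_j$ all equal one positive constant. Since $|f|<1$, we have $r=-y$. Assumption~\ref{a:res} follows. So does Assumption~\ref{a:align} with $\beta=0$, because $|z^Tr|=\sum_i|z_i|\asymp n$. Moreover $XW^T=ZW^T$ is independent of $z$. Given $z$, the first entry of $(z\circ r)^TA$ is therefore a sum of independent variables without atoms, and $R>0$ almost surely.

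\textbf{Ratios:} Here $D_r$ and $D_a$ are orthogonal, so \eqref{eq:bulk} with $\alpha=0$ gives $\|E\|_2\asymp\gamma_mn^{-1/2}\|A\|_2$. With \eqref{eq:spikes}, this is the first claim. Next, $\|W\Sigma^{1/2}\|_2^2=\|W\|_2^2\le\lceil m/(d-1)\rceil$ is bounded, so Proposition~\ref{prop:feature} gives $\|E\|_2\lesssim\gamma_m$. By \eqref{eq:spikes}, $\|S_1\|_2\gtrsim\gamma_m\sqrt n$. Hence $\|E_L\|_2\ge\|S_1\|_2-\|E\|_2\gtrsim\sqrt n\,\|E\|_2$, and the second claim follows from the first.
\end{proof}

\end{document}
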